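# The limits of Price's theorem

Claude

*Autonomous unpublished manuscript*

### The critical growth on correlation matrices, and what remains when the expectations merely exist

**Abstract.** Let $X_\Sigma\sim N(0,\Sigma)$ with $\Sigma$ positive definite. Price's theorem expresses the derivatives of $\Sigma\mapsto\mathbb E[g(X_\Sigma)]$ as expectations of derivatives of $g$. Voigtlaender proved it for every tempered distribution $g$. We ask how far this growth restriction can be relaxed. For correlation matrices of size $n\ge2$ and a positive continuous weight $\omega$, the bound $|g(x)|\le\omega(\|x\|_\infty)\,e^{\|x\|_\infty^2/2}$ guarantees that a given partial derivative is continuous and obeys Price's formula if and only if $\int_0^\infty r^d\omega(r)\,dr<\infty$. Here $d$ is the largest number of differentiations that involve the same coordinate.

Without a growth bound the theorem is false, even for an entire function all of whose derivatives are integrable. On every line of covariance matrices with indefinite direction, including the classical bivariate family, we characterize the sequences of functions that occur as the expectations in Price's formula for smooth $g$. We do this both when all partial derivatives of $g$ are integrable and when only those in the formula are. In the first case the formula holds, up to any finite order, in Whitney's sense on each of countably many compact pieces, and there is no other constraint. Finally, we identify the affine families of covariance matrices on which integrability alone suffices.

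## 1 Introduction

We begin by stating our three theorems and explaining what they mean for the use of Price's formula. Section 2 relates them to earlier work and specializes them to the classical bivariate setting. Section 3 contains an explicit counterexample. The theorems are proved in Sections 4–6.

### 1.1 Our results

Let $\mathrm{Sym}_n$ and $\mathrm{Sym}_n^+$ be the sets of symmetric and of positive definite $n\times n$ matrices. For $\Sigma\in\mathrm{Sym}_n^+$, let $\phi_\Sigma$ be the density of $X_\Sigma\sim N(0,\Sigma)$. We write $\varphi$ for the standard normal density on $\mathbb R$.

A measurable $g:\mathbb R^n\to\mathbb R$ is *integrable on* $\mathcal M\subset\mathrm{Sym}_n^+$ if $\mathbb E|g(X_\Sigma)|<\infty$ for every $\Sigma\in\mathcal M$. We then put $\Phi_g(\Sigma):=\mathbb E[g(X_\Sigma)]$. A smooth $g$ is *fully integrable on* $\mathcal M$ if $\partial^\gamma g$ is integrable on $\mathcal M$ for every $\gamma\in\mathbb N_0^n$.

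For $H\in\mathrm{Sym}_n$, let $\partial_H$ be the derivative with respect to $\Sigma$ in the direction $H$, and let $L_H:=\frac12\sum_{i,j}H_{i,j}\partial_i\partial_j$. The Fourier transform shows that $\partial_H\phi_\Sigma=L_H\phi_\Sigma$. Price's formula is the dual identity
$$\partial_{H_1}\cdots\partial_{H_k}\Phi_g=\Phi_{L_{H_1}\cdots L_{H_k}g}.\tag{1.1}$$
By [13, Theorem 1], $\Phi_g$ is smooth and (1.1) holds on $\mathrm{Sym}_n^+$ for every $g\in\mathcal S'(\mathbb R^n)$, if $\Phi_g(\Sigma)$ is read as $\langle g,\phi_\Sigma\rangle$.

The classical versions of the theorem keep the variances fixed. So let $\mathcal C_n$ be the set of positive definite matrices with unit diagonal. Its coordinates are $\Sigma_{i,j}$ for $(i,j)\in I_<:=\{(i,j):1\le i<j\le n\}$. Following [13], the flattened version of $\beta\in\mathbb N_0^{I_<}$ is
$$\beta_\flat:=\sum_{i<j}\beta(i,j)(e_i+e_j)\in\mathbb N_0^n .$$
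For a continuous $\omega:[0,\infty)\to(0,\infty)$, let $G_\omega$ be the Banach space of measurable $g$ with $\|g/W_\omega\|_{L^\infty}<\infty$, where
$$W_\omega(x):=\omega(\|x\|_\infty)\,e^{\|x\|_\infty^2/2}.$$

**Theorem 1 (The critical growth).** *Let $n\ge2$, $\beta\in\mathbb N_0^{I_<}$ and $d:=\|\beta_\flat\|_\infty$.*

*(a) Suppose that $\int_0^\infty r^d\omega(r)\,dr<\infty$. Then every $g\in G_\omega$ is integrable on $\mathcal C_n$, the derivatives $\partial^{\beta'}\Phi_g$ with $\beta'\le\beta$ exist and are continuous on $\mathcal C_n$, and*
$$\partial^\beta\Phi_g(\Sigma)=\int g\cdot\partial^{\beta_\flat}\phi_\Sigma\,dx .$$
*This equals $\mathbb E[(\partial^{\beta_\flat}g)(X_\Sigma)]$ whenever the distribution $\partial^{\beta_\flat}g$ is a function that is integrable against $\phi_\Sigma$.*

*(b) Suppose that $\int_0^\infty\omega(r)\,dr<\infty$ but $\int_0^\infty r^d\omega(r)\,dr=\infty$. Then, for all $g$ in a residual subset of $G_\omega$, the distribution $\partial^\beta\Phi_g$ is not a bounded function on any nonempty open subset of $\mathcal C_n$. Some smooth $g\in G_\omega$ has this property as well.*

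*(c) If $\int_0^\infty\omega(r)\,dr=\infty$, then $\mathbb E[W_\omega(X_\Sigma)]=\infty$ for every $\Sigma\in\mathcal C_n$.*

*Remark.* The bound $|g(x)|\le(1+\|x\|_\infty)^{-s}e^{\|x\|_\infty^2/2}$ thus forces $\Phi_g\in C^k(\mathcal C_n)$ exactly when $s>k+1$, whatever the dimension $n\geq2$. If $\beta$ is viewed as a multigraph, then $d$ is its maximal degree. For instance, differentiating once in each of $\Sigma_{1,2},\Sigma_{3,4},\dots$ requires no more decay than a single derivative.

We now drop all growth assumptions. Fix $\Sigma_0\in\mathrm{Sym}_n^+$ and an *indefinite* $H\in\mathrm{Sym}_n$, that is, one with eigenvalues of both signs. Put $\Sigma_t:=\Sigma_0+tH$ and $L:=L_H$. The set $J:=\{t:\Sigma_t\in\mathrm{Sym}_n^+\}$ is a bounded open interval. We say that a smooth $g$ *generates* the sequence $(F_k)_{k\ge0}$ of functions $F_k:J\to\mathbb R$ if
$$\mathbb E|L^kg(X_{\Sigma_t})|<\infty\quad\text{and}\quad F_k(t)=\mathbb E[L^kg(X_{\Sigma_t})]\qquad\text{for all }k\ge0,\ t\in J .$$
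Formula (1.1) predicts that $F_k=F_0^{(k)}$. Our main result says exactly how much of this survives.

**Theorem 2 (What remains without a growth bound).** *Let $H$ be indefinite, and let $F_k:J\to\mathbb R$, $k\geq0$, be arbitrary functions.*

*(a) The sequence $(F_k)$ is generated by a smooth function that is fully integrable on $\{\Sigma_t:t\in J\}$ if and only if the following holds.*

- **(W)** *For each $m\ge0$ there are compact sets $K_{m,i}$ and functions $u_{m,i}\in C^m(\mathbb R)$, $i\in\mathbb N$, such that $J=\bigcup_iK_{m,i}$ and $F_k=u_{m,i}^{(k)}$ on $K_{m,i}$ for $0\le k\le m$.*

*(b) The sequence $(F_k)$ is generated by some smooth function if and only if both of the following hold.*

- **(S)** *Each $F_k$ is the sum of a pointwise absolutely convergent series of continuous functions on $J$.*
- **(B)** *For each $m\ge0$ there is a dense open $U_m\subset J$ on which $F_0$ is $C^m$ and $F_k=F_0^{(k)}$ for $0\le k\le m$.*

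*In both parts, the generating function can be chosen real analytic.*

The last theorem locates the cause of this behavior. Price's formula needs more than integrability exactly when some linear form in $X_\Sigma$ has constant variance but non-constant covariance with $X_\Sigma$.

**Theorem 3 (When integrability suffices).** *Let $V\subset\mathrm{Sym}_n$ be a linear subspace, and let $\mathcal M\subset\mathrm{Sym}_n^+$ be a nonempty relatively open subset of a translate of $V$. The following are equivalent.*

1. *Every $\xi\in\mathbb R^n$ with $\langle\xi,H\xi\rangle=0$ for all $H\in V$ satisfies $H\xi=0$ for all $H\in V$.*
2. *For every $g$ that is integrable on $\mathcal M$, the function $\Phi_g$ is smooth on $\mathcal M$. Moreover, for $H_1,\dots,H_k\in V$, formula (1.1) holds at each $\Sigma\in\mathcal M$ for which the distribution $L_{H_1}\cdots L_{H_k}g$ is a function integrable against $\phi_\Sigma$.*
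3. *For every smooth $g$ that is fully integrable on $\mathcal M$, the function $\Phi_g$ is continuous on $\mathcal M$.*

*Remark.* Condition 1 holds for $V=\mathrm{Sym}_n$ and for the space of traceless matrices. It fails for $\mathcal M=\mathcal C_n$ with $n\ge2$. For a line, it holds exactly when the direction is semidefinite. So every line is covered by either Theorem 2 or statement 2 of Theorem 3.

### 1.2 Relevance of the results

Price's theorem is typically used to turn information on expectations of derivatives of $g$ into bounds for $\Phi_g$. In [13, Section 3], for example, the sign of $F_2$ yields the convexity of $F_0$.

By Theorem 2, such an inference can fail even when every expectation in sight converges absolutely. There is a real analytic, fully integrable $g$ for which $F_1,F_2,\dots$ vanish identically while $F_0$ is the indicator of a proper subinterval. An additional hypothesis is therefore needed. Theorem 1 gives the weakest one among the bounds $|g|\le W_\omega$, and Theorem 3 says for which affine families none is required.

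## 2 Comparison with the classical results

Price [8] treated tensor products. McMahon [6] and Papoulis [7] treated general $g:\mathbb R^2\to\mathbb R$ for the family
$$\Sigma_\alpha=\begin{pmatrix}1&\alpha\\ \alpha&1\end{pmatrix},\qquad\alpha\in(-1,1),\tag{2.1}$$
and Brown [1] considered $\mathcal C_n$. These results were unified and made rigorous in [13]. The present results differ from earlier work in the following ways.

- The growth conditions known to us leave a Gaussian margin. Papoulis assumes $|g(x)|\lesssim e^{|x|^\theta}$ with $\theta<2$, and [13] assumes temperedness. Vladimirov [12] requires certain derivatives of $g$, multiplied by $\phi_\Sigma$, to decay like $e^{-\varepsilon|x|^2}$. The standard differentiation theorem for exponential families [5, Theorem 2.7.1] applies at $\Sigma$ if $g\,\phi_\Sigma\,e^{\varepsilon|x|^2}\in L^1$. For $\omega(r)=e^{-r}$, the function $W_\omega$ has no such margin at any $\Sigma\in\mathcal C_n$, by Theorem 1(c). Yet Theorem 1(a) applies to it at every order.

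- Price's formula is also quoted with the sole proviso that the expectations exist; see [4, Proposition 2.3], where the covariance is unconstrained. For centered vectors, Theorem 3 justifies this when $g$ is integrable on an open set of covariances. This direction of the theorem is essentially the exponential family argument. The family (2.1), however, is a curved exponential family, known as a version of Fisher's Nile problem [3], and there the proviso is insufficient.

- Hoffmann-Jørgensen [2] studied minimal regularity assumptions for Slepian's inequality, in which $Lg\ge0$ is assumed on all of $\mathbb R^n$. Our examples prescribe only the expectations of $Lg$, so they do not conflict with that inequality. The integrated identity (5.3) below is the usual interpolation formula, and we claim no novelty for it.

Several of our tools are borrowed. We use two theorems of Whitney [14]. Summing differences of increasingly accurate estimators is a familiar way to remove bias [9]. Kernels with infinitely many vanishing moments appear in Stein's extension operator [10, Chapter VI], and ours is a variant of Stieltjes' lognormal example. The sawtooth correction in Section 5.4 is the device behind Lusin's theorem on primitives.

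We end this section with the consequences for (2.1). Write $D:=\partial_1\partial_2$ and $\Theta_g(\alpha):=\Phi_g(\Sigma_\alpha)$, so that McMahon's formula reads $\Theta_g^{(k)}=\Theta_{D^kg}$.

**Corollary 4.** *For the family (2.1), the following statements hold.*

*(a) For every relatively closed $K\subset(-1,1)$ there is a real analytic, fully integrable $g$ with $\Theta_g=\mathbb 1_K$ and $\Theta_{D^kg}\equiv0$ for all $k\ge1$.*

*(b) If $g$ is smooth and fully integrable and $\Theta_g$ is $C^1$, then $\{\alpha:\Theta_g'(\alpha)\ne\Theta_{Dg}(\alpha)\}$ is a countable $G_\delta$ set. Every countable $G_\delta$ subset of $(-1,1)$ arises in this way.*

*(c) For every compact nowhere dense $K\subset(-1,1)$ there is a real analytic $g$ such that every $D^kg$ is integrable, $\Theta_g\equiv0$, and $\Theta_{Dg}=\mathbb 1_K$.*

*Remark.* In (c), both sides of McMahon's formula exist everywhere. They differ on a set whose measure can be arbitrarily close to that of the whole interval.

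*Proof.* (a) Both $K$ and $(-1,1)\setminus K$ are countable unions of compact sets. So (W) holds with constant functions $u_{m,i}$.

(b) Let $E$ be the set in question, and use (W) with $m=1$. At each non-isolated point of $K_{1,i}$ we have $\Theta_g'=u_{1,i}'=\Theta_{Dg}$. Hence $E$ is countable. The sets $K_{1,i}\setminus E=K_{1,i}\cap\{\Theta_g'=u_{1,i}'\}$ are compact, so $E$ is a $G_\delta$ set.

Conversely, given a countable $G_\delta$ set $E$, put $F_1=\mathbb 1_E$ and $F_k=0$ for $k\neq1$. Then (W) holds, with the points of $E$ and countably many compact sets exhausting its complement as pieces.

(c) Put $F_1=\mathbb 1_K$ and $F_k=0$ for $k\neq1$. Condition (S) holds because $\mathbb 1_K$ is a decreasing limit of continuous functions. Condition (B) holds with $U_m=(-1,1)\setminus K$. ∎

## 3 An example of the failure of Price's theorem

The functions provided by Theorem 2 are infinite series. The basic phenomenon can already be seen in closed form.

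**Lemma 5.** *Let*
$$g_*(x,y):=\exp\big(xy^2-\tfrac12y^4\big),\qquad\Sigma=\begin{pmatrix}1&a\\a&s^2\end{pmatrix}\in\mathrm{Sym}_2^+,\quad s>0 .$$
*Then every partial derivative of $g_*$ is integrable against $\phi_\Sigma$, and*
$$\Phi_{g_*}(\Sigma)=\Lambda(as),\qquad\text{where}\quad\Lambda(c):=\int_{\mathbb R}\varphi(v-cv^2)\,dv .$$
*Moreover, $\Lambda(0)=1$, while $\Lambda(c)\to2$ as $c\to0$ with $c\ne0$. In particular, $\Theta_{g_*}$ is discontinuous at $0$.*

*Proof.* Since $\Sigma_{1,1}=1$, we have $e^{\lambda x-\lambda^2/2}\phi_\Sigma(x,y)=\phi_\Sigma(x-\lambda,\,y-\lambda a)$ for all $\lambda\in\mathbb R$. Taking $\lambda=y^2$ gives
$$g_*(x,y)\,\phi_\Sigma(x,y)=\phi_\Sigma(x-y^2,\;y-ay^2).$$
In the variables $w=x-y^2$ and $y$, the right side is at most $Ce^{-\varepsilon(w^2+(y-ay^2)^2)}$ for some $\varepsilon>0$. It is therefore integrable against every polynomial. Each derivative of $g_*$ is a polynomial multiple of $g_*$, which proves the first claim.

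Integration in $w$ leaves $s^{-1}\varphi((y-ay^2)/s)$, and the substitution $y=sv$ gives $\Lambda(as)$.

Clearly $\Lambda$ is even and $\Lambda(0)=1$. For $c>0$ the integrand is symmetric about $v=1/(2c)$, so
$$\Lambda(c)=2\int_{v<1/(2c)}\varphi\big(v(1-cv)\big)\,dv .$$
On this domain $1-cv\ge\frac12$, so the integrand is at most $\varphi(v/2)$. Dominated convergence gives the limit $2$. ∎

The function $g_*$ is a Cameron–Martin density whose shift depends on the sample point. The limit $2$ counts the branches of $v\mapsto v-cv^2$, as in the change of variables formulas for non-injective shifts [11]. Note also that $g_*(x,y)\le e^{x^2/2}$. So the example misses the hypothesis of Theorem 1(a) only by a polynomial factor.

## 4 The proof of Theorem 1

The idea is that, on the boundary of the cube $[-r,r]^n$, the density $\phi_\Sigma$ concentrates near the points $\pm r\Sigma e_i$. Near such a point, only derivatives in $x_i$ produce a factor of size $r$.

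We first record when integration by parts is allowed. Fix $\chi\in C_c^\infty(\mathbb R^n)$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$, and put $\chi_R:=\chi(\cdot/R)$.

**Lemma 6.** *Let $P=\sum_\gamma c_\gamma\partial^\gamma\neq0$ have constant coefficients and only terms of even order. Suppose that $g\,\partial^\nu\phi_\Sigma\in L^1$ whenever $\nu\le\gamma$ for some $\gamma$ with $c_\gamma\ne0$. Suppose also that the distribution $Pg$ is a function with $(Pg)\,\phi_\Sigma\in L^1$. Then $\int(Pg)\,\phi_\Sigma=\int g\,P\phi_\Sigma$.*

*Proof.* We have $\int(Pg)\chi_R\phi_\Sigma=\int g\,P(\chi_R\phi_\Sigma)$. Expand the right side by the Leibniz rule and let $R\to\infty$, using dominated convergence. ∎

For $\gamma\in\mathbb N_0^n$, put
$$S_\gamma(\Sigma,r):=e^{r^2/2}\int_{\|x\|_\infty=r}|\partial^\gamma\phi_\Sigma|\,dS ,$$
where $dS$ is surface measure. By Fubini's theorem, for $0\le r_1<r_2\le\infty$,
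$$\int_{r_1\le\|x\|_\infty<r_2}W_\omega\,|\partial^\gamma\phi_\Sigma|\,dx=\int_{r_1}^{r_2}\omega(r)\,S_\gamma(\Sigma,r)\,dr.\tag{4.1}$$

**Lemma 7.** *Let $d=\|\gamma\|_\infty$. Then $S_\gamma(\Sigma,r)\le C(1+r)^d$ for all $r>0$, locally uniformly in $\Sigma\in\mathcal C_n$. Moreover, $\liminf_{r\to\infty}r^{-d}S_\gamma(\Sigma,r)>0$ for each $\Sigma\in\mathcal C_n$.*

*Proof.* Put $\xi=\Sigma^{-1}x$. Differentiating
$$\phi_\Sigma(x+z)=\phi_\Sigma(x)\,e^{-\langle\xi,z\rangle}\,e^{-\langle z,\Sigma^{-1}z\rangle/2}$$
at $z=0$ gives
$$\partial^\gamma\phi_\Sigma(x)=(-1)^{|\gamma|}p_\gamma(\xi)\,\phi_\Sigma(x),\qquad p_\gamma(\xi)=\sum_{\nu\le\gamma}c_\nu(\Sigma)\,\xi^\nu .$$
The coefficients $c_\nu$ are continuous, and $c_\gamma=1$.

Opposite faces of the cube contribute equally, so consider the hyperplane $x_i=r$. Since $\Sigma_{i,i}=1$, its points are $x=r\Sigma e_i+w$ with $w_i=0$. For these points,
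$$\xi=re_i+\Sigma^{-1}w,\qquad\langle x,\Sigma^{-1}x\rangle=r^2+\langle w,\Sigma^{-1}w\rangle .$$
Therefore
$$e^{r^2/2}|\partial^\gamma\phi_\Sigma(x)|=|p_\gamma(re_i+\Sigma^{-1}w)|\,\phi_\Sigma(w)\le C(1+r)^{\gamma_i}(1+|w|)^{|\gamma|}\phi_\Sigma(w).$$
Integration over the whole hyperplane proves the upper bound.

For the lower bound, choose $i$ with $\gamma_i=d$. Since $|\Sigma_{j,i}|<1$ for $j\ne i$, each fixed $w$ gives a point of the face once $r$ is large. Moreover, $r^{-d}p_\gamma(re_i+\Sigma^{-1}w)$ tends to $q\big(((\Sigma^{-1}w)_j)_{j\ne i}\big)$, where the polynomial $q\neq0$ is the coefficient of $\xi_i^d$ in $p_\gamma$. The argument of $q$ is the image of $(w_j)_{j\neq i}$ under a principal submatrix of $\Sigma^{-1}$, which is invertible. So the limit is nonzero for almost every $w$, and Fatou's lemma gives the claim. ∎

Part (c) of Theorem 1 follows from (4.1) and Lemma 7 with $\gamma=0$.

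For (a), let $g_r:=g\,\mathbb 1_{\{\|x\|_\infty<r\}}$. This function is bounded with compact support, so
$$\partial^{\beta'}\Phi_{g_r}(\Sigma)=\int g_r\,\partial^{\beta'_\flat}\phi_\Sigma\,dx .$$
If $\beta'\le\beta$, then $\|\beta'_\flat\|_\infty\le d$. By (4.1) and Lemma 7, the right side converges to $\int g\,\partial^{\beta'_\flat}\phi_\Sigma$ as $r\to\infty$, locally uniformly on $\mathcal C_n$. This proves existence, continuity and the formula. The same estimate gives $g\,\partial^\nu\phi_\Sigma\in L^1$ for all $\nu\le\beta_\flat$, so the last assertion of (a) follows from Lemma 6.

For (b), let $B\subset\mathcal C_n$ be an open ball and $N\in\mathbb N$. Let $A_{B,N}$ be the set of all $g\in G_\omega$ with
$$\Big|\int\Phi_g\,\partial^\beta\psi\,d\Sigma\Big|\le N\|\psi\|_{L^1}\qquad\text{for all }\psi\in C_c^\infty(B).$$
This set is convex and symmetric. It is closed because $g\mapsto\Phi_g$ is continuous from $G_\omega$ to $C(\mathcal C_n)$, by (4.1) and Lemma 7 with $\gamma=0$.

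If $A_{B,N}$ had an interior point, it would contain a closed ball of some radius $\varepsilon>0$ about $0$. Fix $\Sigma\in B$ and take
$$g=\varepsilon\,W_\omega\operatorname{sign}(\partial^{\beta_\flat}\phi_\Sigma)\,\mathbb 1_{\{\|x\|_\infty<R\}} .$$
Then $\Phi_g$ is smooth, and
$$\varepsilon\int_0^R\omega(r)\,S_{\beta_\flat}(\Sigma,r)\,dr=\partial^\beta\Phi_g(\Sigma)\le N$$
for every $R$. This contradicts Lemma 7. Hence each $A_{B,N}$ is nowhere dense. Letting $B$ run through a countable base proves the first assertion of (b), and Baire's theorem provides a function $g$ with the stated property.

To make $g$ smooth, tile $\mathbb R^n$ by a locally finite family of cubes on each of which $\max W_\omega\le2\min W_\omega$. On each cube, approximate $g$ in $L^1$ by a smooth function supported in its interior, without increasing the supremum norm, and make the errors summable. This gives a smooth $\tilde g\in G_\omega$ with $g-\tilde g\in L^1(\mathbb R^n)$. By [13], $\Phi_g-\Phi_{\tilde g}$ is smooth, so $\tilde g$ has the same property as $g$. ∎

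## 5 The proof of Theorem 2

The construction rests on one observation about the family (2.1). Given $X_1=x$, the ratio $X_2/X_1$ equals $\alpha$ up to an error of order $1/|x|$. The law of $X_1$ does not depend on $\alpha$, so the rarity of large $x$ can be compensated exactly by the weight $1/\varphi(x)$. A function living at distance $R$ from the origin can therefore resolve $\alpha$ at scale $1/R$.

We use two results from [14].

- **Whitney's extension theorem** [14, Theorem I]. Let $K\subset\mathbb R$ be compact. Suppose that $F_0,\dots,F_m:K\to\mathbb R$ satisfy, for $0\le k\le m$,
$$F_k(t)-\sum_{l=0}^{m-k}\frac{(t-s)^l}{l!}F_{k+l}(s)=o(|t-s|^{m-k})\tag{5.1}$$
uniformly for $s,t\in K$ as $|t-s|\to0$. Then some $u\in C^m(\mathbb R)$ satisfies $u^{(k)}=F_k$ on $K$ for $k\le m$.

- **Whitney's approximation theorem** (a special case of [14, Lemma 6]). For every $G\in C^\infty(\mathbb R^n)$ there is a real analytic $\tilde G$ such that $\tilde G-G$ and each of its partial derivatives are bounded.

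For an invertible matrix $B$ we have
$$BX_\Sigma\sim N(0,B\Sigma B^T),\qquad L_H(g\circ B)=(L_{BHB^T}\,g)\circ B.\tag{5.2}$$
The substitution $t=t_0+\kappa\alpha$ replaces $H$ by $\kappa H$ and $F_k$ by $\kappa^kF_k(t_0+\kappa\,\cdot)$, which preserves (W), (S) and (B). So we may assume that $J=(-1,1)$ and $\Sigma_0=\mathrm{Id}$. We write $\phi_t:=\phi_{\Sigma_t}$ and $\mathbb E_tu:=\int u\,\phi_t$.

### 5.1 Necessity

**Part (a).** Let $g$ be fully integrable. We first show that $\mathbb E_t\big[|x|^N|g|\big]<\infty$ for all $t$ and $N$. By a linear change of variables, it suffices to treat the standard Gaussian measure.

For $v\in C^1(\mathbb R)$, combine $|v(s)|\le|v(0)|+\big|\int_0^s|v'|\big|$ with $\int_r^\infty s\varphi(s)\,ds=\varphi(r)$ and $|v(0)|\le\int_0^1(|v|+|v'|)$. This gives
$$\int|s|\,|v(s)|\,\varphi(s)\,ds\le C\int(|v|+|v'|)\,\varphi\,ds .$$
By Fubini's theorem, each $x_i\,\partial^\gamma g$ is integrable. Hence all derivatives of $x_ig$ are integrable, and induction proves the claim. Lemma 6 now yields
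$$F_k(t)=\int g\,L^k\phi_t=\int g\,\partial_t^k\phi_t .$$

Let $\rho:=1+|x|^2$, and let $s,t$ range over a compact subinterval of $J$. Since $\log\phi_t(x)$ is quadratic in $x$ with coefficients smooth in $t$, we have $|\partial_t^l\phi_t|\le C_l\,\rho^l\phi_t$. We claim that, for $k\le m$,
$$\Big|\partial_t^k\phi_t-\sum_{l=0}^{m-k}\frac{(t-s)^l}{l!}\partial_s^{k+l}\phi_s\Big|\le C\,|t-s|^{m+1-k}\rho^{m+1}(\phi_s+\phi_t).$$
If $|t-s|\rho\le1$, then $|\partial_r\log\phi_r|\le C\rho$ gives $\phi_r\le C\phi_s$ for $r$ between $s$ and $t$, and the claim follows from Taylor's theorem. If $|t-s|\rho>1$, then each term on the left is by itself at most $C\rho^k(|t-s|\rho)^{m+1-k}(\phi_s+\phi_t)$.

Now put
$$K_{m,i}:=\big\{t:\ |t|\le1-1/i,\ \ \mathbb E_t[\rho^{m+1}|g|]\le i\big\}.$$
These sets are compact by Fatou's lemma, and their union is $J$. Integrating the claim against $|g|$ shows that the left side of (5.1) is $O(|t-s|^{m+1-k})$ on $K_{m,i}$. Whitney's extension theorem gives (W).

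**Part (b).** Splitting $\int(L^kg)\phi_t$ over the shells $j\le|x|<j+1$ gives (S).

Fix $m$. The function $t\mapsto\sum_{k\le m+1}\mathbb E_t|L^kg|$ is finite and lower semicontinuous. By Baire's theorem, it is locally bounded on a dense open set $U_m$. Let $[s,t]\subset U_m$, $k\le m$ and $u:=L^kg$. For $r\in[s,t]$ and $R\ge1$,
$$|L(\chi_R\phi_r)-\chi_RL\phi_r|=|\langle\nabla\chi_R,H\nabla\phi_r\rangle+\phi_rL\chi_R|\le C\,\phi_r\,\mathbb 1_{\{|x|\ge R\}} .$$
Since $\partial_r\phi_r=L\phi_r$, it follows that
$$\int\chi_Ru\,(\phi_t-\phi_s)\,dx=\int_s^t\mathbb E_r[\chi_RLu]\,dr+O\Big(\int_s^t\mathbb E_r\big[|u|\,\mathbb 1_{\{|x|\ge R\}}\big]\,dr\Big).$$
Letting $R\to\infty$, dominated convergence gives
$$F_k(t)-F_k(s)=\int_s^tF_{k+1}(r)\,dr.\tag{5.3}$$
So $F_0,\dots,F_m$ are continuous on $U_m$, and $F_k'=F_{k+1}$ there for $k<m$. This is (B).

### 5.2 The building blocks

For sufficiency we reduce to (2.1). Since $J=(-1,1)$ and $\Sigma_0=\mathrm{Id}$, the extreme eigenvalues of $H$ are $\pm1$. Let $v_\pm$ be corresponding unit eigenvectors. Rotate so that $e_1=(v_++v_-)/\sqrt2$ and $e_2=(v_+-v_-)/\sqrt2$. Then $He_1=e_2$ and $He_2=e_1$. The first two coordinates have covariance (2.1), and $L=D$ on functions of these coordinates. From now on we work with (2.1) and denote the variables by $(x,y)$.

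Define
$$b(s):=\frac1{2\pi s}\int_{-\pi}^{\pi}\varphi(\log s+\mathrm i\theta)\,d\theta\qquad(s>0).$$
This function is real and smooth. For all $l\ge0$ and $p\in\mathbb Z$, the function $s^pb^{(l)}(s)$ is bounded and integrable on $(0,\infty)$, because $e^{-(\log s)^2/2}$ decays faster than every power at $0$ and at $\infty$. Since $\int e^{-lu}\varphi(u+\mathrm i\theta)\,du=e^{l^2/2}e^{\mathrm il\theta}$, we have
$$\int_0^\infty b(s)\,ds=1,\qquad\int_0^\infty s^{-l}\,b(s)\,ds=0\quad(l\in\mathbb N).\tag{5.4}$$

For $R\ge1$ and a smooth $h:\mathbb R\to\mathbb R$ supported in $[-2,2]$, set
$$g_{R,h}(x,y):=\frac{b(x/R)}{R\,\varphi(x)}\;h(y/x)\quad\text{for }x>0,\qquad g_{R,h}(x,y):=0\quad\text{for }x\le0 .$$
Write $\|h\|_l:=\max_{i\le l}\sup|h^{(i)}|$. Write $\|h\|_{l,\alpha,\delta}$ for the same quantity with the supremum taken over $[\alpha-\delta,\alpha+\delta]$.

**Lemma 8.** *The function $g=g_{R,h}$ is smooth and fully integrable, and $\Theta_{D^kg}=\Theta_g^{(k)}$ for all $k$. For all $k\ge0$, $\gamma\in\mathbb N_0^2$, $N\in\mathbb N$, $\alpha\in J$ and $\delta>0$,*
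$$|\partial^\gamma g(x,y)|\le C\,R^{-N}\|h\|_{|\gamma|}\;|x|^{N+|\gamma|}/\varphi(x),\tag{5.5}$$
$$\mathbb E_\alpha|\partial^\gamma g|\le C\,R^{|\gamma|}\big(\|h\|_{|\gamma|,\alpha,\delta}+(R\delta)^{-N}\|h\|_{|\gamma|}\big),\tag{5.6}$$
$$\mathbb E_\alpha|D^kg|\le C\big(|h^{(k)}(\alpha)|+R^{-1}\|h\|_{2k+1}\big),\tag{5.7}$$
$$|\Theta_g^{(k)}(\alpha)-h^{(k)}(\alpha)|\le C\,R^{-2N}\|h\|_{2N+2k}.\tag{5.8}$$
*The constants depend only on $k$, $\gamma$ and $N$.*

*Proof.* For $x>0$, use the variables $s=x/R$ and $\tau=y/x$. Then
$$\partial_y=(Rs)^{-1}\partial_\tau,\qquad\partial_x=(Rs)^{-1}(s\partial_s-\tau\partial_\tau),$$
$$\varphi(x)\,\partial^\gamma g=(\partial_x+x)^{\gamma_1}\partial_y^{\gamma_2}\big[R^{-1}b(s)h(\tau)\big].$$
Hence $\varphi(x)\,\partial^\gamma g$ is a linear combination, depending only on $\gamma$, of terms
$$R^{q-1}\,s^pb^{(i)}(s)\;\tau^rh^{(l)}(\tau),\qquad q\le|\gamma|,\quad l\le|\gamma|,\quad r\ge0,\quad p\in\mathbb Z.\tag{5.9}$$
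We have $|\tau|\le2$ on the support of $h$, and $|s^pb^{(i)}(s)|\le Cs^{N+|\gamma|}$. This gives (5.5) for $x>0$. In particular, all derivatives tend to $0$ uniformly in $y$ as $x\downarrow0$, so $g$ is smooth.

Let $Z\sim N(0,1)$ and $T_s:=\alpha+\sqrt{1-\alpha^2}\,Z/(Rs)$. For integrable $B$ and bounded $f$, conditioning on the first coordinate gives
$$\mathbb E_\alpha\Big[\mathbb 1_{\{x>0\}}\frac{B(x/R)}{R\,\varphi(x)}f(y/x)\Big]=\int_0^\infty B(s)\,\mathbb E f(T_s)\,ds.\tag{5.10}$$
Apply this to the absolute values of the terms (5.9), and use $\mathbb P(|T_s-\alpha|>\delta)\le C(Rs\delta)^{-N}$. This proves (5.6), and with it full integrability.

Next, $(\partial_x+x)\partial_y=\partial_\tau+\partial_x\partial_y$, and the last operator carries a factor $R^{-2}$. So $\varphi(x)D^kg$ equals $R^{-1}b(s)h^{(k)}(\tau)$ plus terms (5.9) with $q\le-2$ and $l\le2k$. Also,
$$\mathbb E|h^{(k)}(T_s)|\le|h^{(k)}(\alpha)|+\|h\|_{k+1}/(Rs).$$
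Together with (5.10), this proves (5.7).

The function $g$ vanishes unless $|y|\le2x$. It therefore lies in $G_\omega$ with $\omega(r)=(1+r)^{-N}$, for every $N$. Theorem 1(a) gives $\Theta_{D^kg}=\Theta_g^{(k)}$.

Finally, let $u(v,\alpha):=\mathbb E\,h(\alpha+\sqrt vZ)$. This solution of the heat equation is smooth for $v\ge0$, with $|\partial_v^i\partial_\alpha^lu|\le\|h\|_{2i+l}$. By (5.10),
$$\Theta_g(\alpha)=\int_0^\infty b(s)\,u(v,\alpha)\,ds,\qquad v=\frac{1-\alpha^2}{(Rs)^2}.$$
Expand $u$ in $v$ about $0$. By (5.4), the constant term contributes $h(\alpha)$, and the terms of degree $1,\dots,N-1$ contribute nothing. Thus
$$\Theta_g(\alpha)-h(\alpha)=\int_0^\infty b(s)\,\frac{v^N}{(N-1)!}\int_0^1(1-\theta)^{N-1}(\partial_v^Nu)(\theta v,\alpha)\,d\theta\,ds .$$
The $k$-th derivative in $\alpha$ of the integrand is at most $C|b(s)|(Rs)^{-2N}(1+s^{-2})^k\|h\|_{2N+2k}$ in absolute value. This proves (5.8). ∎

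The next lemma sums the blocks and removes the accumulated error.

**Lemma 9.** *Let $f_0=0,f_1,f_2,\dots$ be smooth functions supported in $[-2,2]$, with $f_j^{(k)}(\alpha)\to F_k(\alpha)$ for all $k$ and all $\alpha\in J$. Put $h_j:=f_{j+1}-f_j$, choose $R_j\ge1$, and put $g_j:=g_{R_j,h_j}$. Assume the following.*

*(i) For each $l\geq0$ there is $N\in\mathbb N$ with $\sum_jR_j^{-2N}\|h_j\|_{2N+l}<\infty$.*

*(ii) $\sum_j\mathbb E_\alpha|D^kg_j|<\infty$ for all $k$ and $\alpha$.*

*Then $(F_k)$ is generated by a real analytic function. If moreover $\sum_j\mathbb E_\alpha|\partial^\gamma g_j|<\infty$ for all $\gamma$ and $\alpha$, this function can be chosen fully integrable.*

*Proof.* By (i) and (5.5), the series $G:=\sum_jg_j$ converges in $C^\infty(\mathbb R^2)$. By (i) and (5.8), the function $E:=\sum_j(\Theta_{g_j}-h_j)$ is smooth on $J$, and each of its derivatives is bounded. By (ii), $D^kG$ is integrable, and
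$$\Theta_{D^kG}=\sum_j\Theta_{g_j}^{(k)}=F_k+E^{(k)} .$$
Under the additional hypothesis, $G$ is fully integrable.

Choose $\tilde G$ by Whitney's approximation theorem. The function $\tilde G-G$ has bounded derivatives, so Price's formula holds for it by [13]. Hence $\tilde G$ generates $(F_k+\tilde E^{(k)})$, where $\tilde E:=E+\Theta_{\tilde G-G}$ again has bounded derivatives of each order. By Borel's lemma, $\tilde E$ extends to an element of $C_c^\infty(\mathbb R)$. We can therefore write
$$e^{(1-\alpha^2)/2}\,\tilde E(\alpha)=\int f(x)\,e^{\mathrm i\alpha x}\,dx$$
with a complex-valued Schwartz function $f$ that extends to an entire function. Put
$$c(x,y):=\operatorname{Re}\big[f(x)\,e^{\mathrm iy}\big]/\varphi(x).$$

Every derivative of $c$ has the same form, with another Schwartz function in place of $f$. So $c$ is real analytic and fully integrable. Conditioning on the first coordinate gives $\Theta_c=\tilde E$ on $J$.

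For each $N$, the function $(1+r)^{-N}e^{r^2/2}$ is eventually increasing, so $c\in G_\omega$ with $\omega(r)=(1+r)^{-N}$. By Theorem 1(a), $c$ generates $(\tilde E^{(k)})$. The function $\tilde G-c$ has all the required properties. ∎

### 5.3 Sufficiency in part (a)

Assume (W). For $a\in J$, let
$$T_a^m(z):=\sum_{k\le m}F_k(a)\,\frac{(z-a)^k}{k!} .$$
We construct $f_j$ by gluing such polynomials at scale $\delta:=2^{-j}$, for $j\ge1$.

For $p\in\delta\mathbb Z\cap[-1,1]$, let $I_p:=[p-3\delta,p+3\delta]$. For a polynomial $P$, let $\|P\|_{(p)}$ be the supremum of $|P|$ on the complex disc $|z-p|\le3\delta$.

For each $m\ge0$, take the least $i$ for which $K_{m,i}$ meets $I_p$. Choose $a\in K_{m,i}\cap I_p$ and put $P_p^m:=T_a^m$. Also put $P_p^{-1}:=0$. Let $\mu_p$ be the largest $\mu\in\{-1,0,\dots,j\}$ such that
$$\|P_p^m-P_p^{m-1}\|_{(p)}\le\delta^{m-1}\qquad\text{for all }0\le m\le\mu.\tag{5.11}$$
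Put $Q_p:=P_p^{\mu_p}$, so that $\|Q_p\|_{(p)}\le2/\delta$. Fix $\zeta\in C_c^\infty((-1,1))$ with $\sum_{\nu\in\mathbb Z}\zeta(\cdot-\nu)=1$, and define
$$f_j(t):=\sum_p\zeta\Big(\frac{t-p}\delta\Big)\,Q_p(t).$$
This function is supported in $[-2,2]$. Cauchy's estimates give
$$\|f_j\|_l\le C_l\,2^{j(l+1)}.\tag{5.12}$$

Now fix $\alpha\in J$ and $M\in\mathbb N$. We let $j\to\infty$ and consider the grid points $p$ with $\alpha\in I_p$. The estimates below are uniform in these $p$, with constants that may depend on $\alpha$ and $M$.

For $m\le M$, let $i_m$ be the least index with $\alpha\in K_{m,i_m}$. The finitely many compact sets $K_{m,i}$ with $i<i_m$ miss $\alpha$, so they miss $I_p$ for large $j$. Then both $P_p^m$ and $T_\alpha^m$ are Taylor polynomials of the same $C^m$ function $u_{m,i_m}$ at points of $I_p$. Their difference is therefore $o(\delta^m)$ on $I_p$. After rescaling, the equivalence of norms on polynomials of degree at most $m$ gives
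$$\|P_p^m-T_\alpha^m\|_{(p)}=o(\delta^m).$$

We also have $\|T_\alpha^m-T_\alpha^{m-1}\|_{(p)}=O(\delta^m)$, with $T_\alpha^{-1}:=0$. Hence $\|P_p^m-P_p^{m-1}\|_{(p)}=o(\delta^{m-1})$ for $0\le m\le M$. So $\mu_p\ge M$ for large $j$, and (5.11) gives
$$\|Q_p-T_\alpha^M\|_{(p)}\le\sum_{m>M}\delta^{m-1}+\|P_p^M-T_\alpha^M\|_{(p)}=O(\delta^M).$$

On $[\alpha-2\delta,\alpha+2\delta]$ only grid points with $\alpha\in I_p$ contribute to $f_j$, and for large $j$ the cutoffs sum to $1$ there. By Cauchy's estimates, for every $l$,
$$\|f_j-T_\alpha^M\|_{l,\alpha,2\delta}=O(\delta^{M-l}).$$
Taking $M>k$ shows that $f_j^{(k)}(\alpha)\to F_k(\alpha)$. With $f_0:=0$ and $h_j:=f_{j+1}-f_j$, we also obtain
$$\|h_j\|_{l,\alpha,2^{-j}}=O\big(2^{-j(M-l)}\big)\qquad\text{for all }l\text{ and }M.\tag{5.13}$$

Take $R_j:=4^j$. By (5.12), condition (i) of Lemma 9 holds with $N=l+1$. By (5.6) with $\delta=2^{-j}$, together with (5.12) and (5.13),
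$$\mathbb E_\alpha|\partial^\gamma g_j|=O\big(2^{j(3|\gamma|-M)}+2^{j(3|\gamma|+1-N)}\big).$$
This is summable for $M=N=3|\gamma|+2$. Lemma 9 completes the proof of part (a).

### 5.4 Sufficiency in part (b)

Assume (S) and (B). By taking finite intersections, we may assume $U_0\supset U_1\supset\cdots$. Let $F_{k,j}$ be the $j$-th partial sum of the series for $F_k$. For $j\ge1$, consider the disjoint compact sets
$$A_{k,j}:=\{t:\operatorname{dist}(t,\mathbb R\setminus U_k)\ge1/j\},\qquad B_{k,j}:=[-1+1/j,\,1-1/j]\setminus U_k .$$
The sets $A_{k,j}$ decrease in $k$, and each $B_{k,j}$ is nowhere dense. We claim that there is $f_j\in C_c^\infty(J)$ such that, for $0\le k\le j$,
$$|f_j^{(k)}-F_k|<2^{-j}\ \text{ on }A_{k,j},\qquad|f_j^{(k)}-F_{k,j}|<2^{-j}\ \text{ on }B_{k,j}.\tag{5.14}$$

Multiply $F_0$ by a function in $C_c^\infty(U_0)$ that equals $1$ near $A_{0,j}$, and mollify. By (B), this yields a function $f$ satisfying the first inequality for all $k\le j$. We now modify $f$ to obtain the second inequality for $k=0,1,\dots,j$ in turn.

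At step $k$, choose $c\in C_c^\infty(J\setminus A_{k,j})$ with $|f^{(k)}+c-F_{k,j}|<2^{-j}$ on $B_{k,j}$. If $k=0$, replace $f$ by $f+c$.

If $k\ge1$, divide $[-1,1]$ into intervals of equal length $\varepsilon$. In the interior of each, place a smooth nonnegative bump of integral $\varepsilon$ whose support misses $B_{k,j}$. Let $\psi$ be the sum of these bumps, and solve $w^{(k)}=1-\psi$ with zero initial data at $-1$. Then $w^{(k)}=1$ on $B_{k,j}$ and $|w^{(k-1)}|\le\varepsilon$ on $J$. Hence $w^{(l)}=O(\varepsilon)$ on $J$ for all $l<k$.

Replace $f$ by $f+cw$. On $B_{k,j}$ we have $(cw)^{(k)}=c+O(\varepsilon)$, so the new inequality holds for small $\varepsilon$. Derivatives of order less than $k$ change by $O(\varepsilon)$. This preserves the inequalities of those orders, since they are strict inequalities between continuous functions on compact sets. Finally, $cw$ vanishes near $A_{l,j}$ for all $l\ge k$. This proves (5.14).

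Fix $k$ and $\alpha$. If $\alpha\in U_k$, then $\alpha\in A_{k,j}$ for all large $j$. Otherwise $\alpha\in B_{k,j}$ for all large $j$. In both cases, (5.14) and (S) give
$$f_j^{(k)}(\alpha)\to F_k(\alpha),\qquad\sum_j|h_j^{(k)}(\alpha)|<\infty,$$
where $f_0:=0$ and $h_j:=f_{j+1}-f_j$. Take $R_j:=2^j(1+\|h_j\|_j)$. Then condition (i) of Lemma 9 holds with $N=1$, and condition (ii) follows from (5.7). This completes the proof of Theorem 2. ∎

## 6 The proof of Theorem 3

By (5.2), all three statements are invariant under invertible linear changes of variables. So any chosen point of $\mathcal M$ may be assumed to be $\mathrm{Id}$. The implication $2\Rightarrow3$ is clear.

**$1\Rightarrow2$.** We may assume $V\ne\{0\}$, and we work near $\mathrm{Id}\in\mathcal M$. Choose orthonormal coordinates $x=(x',x'')$ in which $\bigcap_{H\in V}\ker H=\{x'=0\}$. Each $H\in V$ then has the form $H'\oplus0$, and each $\Sigma\in\mathcal M$ has the form $\Sigma'\oplus\mathrm{Id}$.

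Let $x'$ be a unit vector. By condition 1, there is $H\in V$ with $\langle x',H'x'\rangle>0$. Hence $\langle x',(\mathrm{Id}+tH')^{-1}x'\rangle<1$ for small $t>0$. By compactness of the sphere, there are $\Sigma_1,\dots,\Sigma_q\in\mathcal M$ and $\varepsilon>0$ with
$$\min_l\,\langle x',(\Sigma_l')^{-1}x'\rangle\le(1-2\varepsilon)|x'|^2\qquad\text{for all }x' .$$
It follows that $e^{\varepsilon|x'|^2}\phi_{\mathrm{Id}}\le C\sum_l\phi_{\Sigma_l}$. Thus $g\,e^{\varepsilon|x'|^2}\phi_{\mathrm{Id}}\in L^1$ for every $g$ that is integrable on $\mathcal M$.

For $\Sigma\in\mathcal M$ near $\mathrm{Id}$, each derivative of $\phi_\Sigma$ with respect to $x'$ is bounded by a multiple of $e^{\varepsilon|x'|^2}\phi_{\mathrm{Id}}$, uniformly in $\Sigma$. For $H\in V$, the expression $\partial_H\phi_\Sigma=L_H\phi_\Sigma$ involves only such derivatives. So we may differentiate $\Phi_g$ under the integral any number of times, and Lemma 6 gives (1.1).

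**$3\Rightarrow1$.** Suppose that condition 1 fails, and assume $\mathrm{Id}\in\mathcal M$. Then there is a unit vector $\xi$ with $\langle\xi,\Sigma\xi\rangle=1$ for all $\Sigma\in\mathcal M$, and there is $H\in V$ with $H\xi\ne0$. The unit vector $\eta:=H\xi/|H\xi|$ is orthogonal to $\xi$. Put
$$g(x):=g_*\big(\langle\xi,x\rangle,\langle\eta,x\rangle\big).$$
For each $\Sigma\in\mathcal M$, the pair $(\langle\xi,X_\Sigma\rangle,\langle\eta,X_\Sigma\rangle)$ has a covariance matrix of the form considered in Lemma 5. So $g$ is fully integrable on $\mathcal M$, and for small $t$,
$$\Phi_g(\mathrm{Id}+tH)=\Lambda\Big(t\,|H\xi|\sqrt{1+t\langle\eta,H\eta\rangle}\Big).$$
This equals $1$ at $t=0$ and tends to $2$ as $t\to0$ with $t\ne0$. Hence statement 3 fails. ∎
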